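# A Few Bits per Client: Minimax Regret for Asynchronous Federated Linear Bandits with $\tilde O(N+d^2)$ Uplink Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated linear bandits, $N$ clients learn a common $d$-dimensional parameter through a server over $T$ rounds. For arbitrary contexts, the known asynchronous algorithms attain the centralized regret $\tilde O(d\sqrt T)$ by uploading $\tilde O(N^2d^3)$ numbers. We show that $\tilde O(N+d^2)$ bits suffice, for every sequence of clients and arm sets fixed in advance. Up to logarithms, this is one matrix for the whole system plus one bit per client. We also determine the trade-off between regret and uplink cost. For long horizons and every budget of $B\ge\tilde\Omega(d^2)$ bits, the minimax regret is $\tilde\Theta\big(d\sqrt{T\max\{1,N/B\}}\big)$. The lower bound holds even for $B$ uploads of unlimited length with a free downlink.

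## 1 Introduction

Linear contextual bandits are a standard model for recommendation and advertising. In their federated version, the observations stay on the clients, which cooperate through a server. Li and Wang (2022) introduced an asynchronous protocol for this problem. They gave uploads and downloads separate triggers, noting that the two directions may differ in cost, and they left open the optimal trade-off between regret and communication. We study this question for the uplink, which is usually the scarcer direction.

Existing algorithms for arbitrary contexts upload $d\times d$ Gram matrices, and a typical client does so many times. Two challenges stand in the way of anything much cheaper. First, a reward seems useless to the server without its context, and arbitrary contexts cannot be inferred from a distribution. Second, new directions can appear at any time and must be learned quickly, although a typical client should speak only a few times and may leave without notice.

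To address the first challenge, we let each client explore by maximizing one random linear function for many rounds. The server knows the Gaussian vector that defines this function and uses it in place of the contexts. The client then only has to report a scalar sum of residual rewards. To address the second challenge, the clients report these sums through randomized counters, whose aggregate is accurate although each of them rarely changes. The geometry of the contexts is learned separately, from $\tilde O(d)$ vectors in total.

Table 1 compares the resulting algorithm, Async-Bit, with earlier ones. For $N\ge d^2$, our lower bounds show that its uplink volume and its number of downloads are both optimal up to logarithms.

| Algorithm | Asynchronous | Uplink volume | Downloads |
|---|---|---|---|
| DisLinUCB (Wang et al., 2020) | no | $N^{3/2}d^3$ numbers | $N^{3/2}d$ |
| Async-LinUCB (Li and Wang, 2022) | yes | $N^2d^3$ numbers | $N^2d$ |
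| FedLinUCB (He et al., 2022) | yes | $N^2d^3$ numbers | $N^2d$ |
| **Async-Bit** (Theorem 5) | yes | $N+d^2$ bits | $Nd$ |
| Lower bound for $N\ge d^2$ (Theorem 6) | either | $N$ bits | $Nd$ |

*Table 1: Cost of regret $\tilde O(d\sqrt T)$, omitting logarithms. Async-LinUCB assumes regular contexts. FedLinUCB allows adaptive arm sets and needs no downloads pushed by the server. Async-Bit assumes oblivious arm sets and, like Async-LinUCB, uses pushed downloads.*

## 2 Related Works

The algorithms in Table 1 are the closest to ours. Fan et al. (2023) treat oblivious contexts with few arms, where smaller regret is possible, and also exchange Gram matrices. Yang et al. (2026) shorten the messages by sketching. Their cost remains quadratic in $N$, and their regret depends on the spectral tail of the contexts. Earlier lower bounds (He et al., 2022; Min et al., 2023) count the two directions together.

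Cheaper protocols are known under stronger assumptions. They cover a fixed arm set (Wang et al., 2020; Salgia and Zhao, 2023) and i.i.d. contexts (Amani et al., 2023). Hanna et al. (2022, 2023) showed how to avoid sharing i.i.d. contexts by treating a greedy policy as a single arm. That reduction relies on a fixed context distribution.

We use several ideas from other settings.

- The accuracy layers come from Auer (2002) and Chu et al. (2011).
- Gaussian widths serve as confidence bounds in Wagenmaker et al. (2021).
- Our estimator is related to one-point gradient estimates and Gaussian smoothing (Flaxman et al., 2005; Abernethy et al., 2014; Lattimore and György, 2023).
- Sending a scalar that refers to a shared random vector is standard in evolution strategies (Salimans et al., 2017).
- The counters combine binary partial sums (Dwork et al., 2010) with randomized distributed counting (Huang et al., 2012).
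- The matrix is built by online row sampling (Cohen et al., 2016). Goranci et al. (2026) proved that such sampling tolerates adaptive rows, and Lemma 9 is a simple inequality of that kind.

## 3 Methodology

We first describe a communication framework that learns to a prescribed accuracy. We then build the bandit algorithm on it and give matching lower bounds.

### 3.1 Problem Formulation

At time $t=1,\dots,T$, client $i_t\in[N]$ sees a finite subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$. It chooses $x_t\in\mathcal A_t$ and receives $y_t=\theta^\top x_t+\eta_t(x_t)$, where $\|\theta\|\le1$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}\theta^\top x-\theta^\top x_t\Big).$$

**Assumption 1 (Oblivious environment).** *The sequence $(i_t,\mathcal A_t)_{t\le T}$ is unknown and fixed in advance. The noise functions $\eta_t$ are independent, and each $\eta_t(x)$ is zero-mean and 1-sub-Gaussian.*

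There is no condition on the diversity of the contexts, the number of arms, or the activity of the clients. The quantities $N$, $d$ and $T\ge2$ are known, and the clients share a random string with the server.

The network is that of Li and Wang (2022). Only the active client uploads, the server may push a download to any client, and messages arrive before the next round. An offline client only needs its downloads before it next acts. The *uplink cost* is the total number of bits uploaded, and each upload costs at least one bit.

Fix $\delta\in(0,1)$ and let $L=\lceil c_0\log(2dNT/\delta)\rceil$, where $c_0$ is a large absolute constant. We write "w.h.p." when the failure probability is at most $e^{-L/4}$ times a fixed polynomial in $d,N,T,L$. Constants in $O(\cdot)$ are absolute and do not depend on $c_0$. A tilde hides powers of $L$.

### 3.2 Asynchronous Communication Framework

A *layer* has an accuracy $\varepsilon=2^{-\ell}$, where $1\le\ell\le\lceil\log_2T\rceil$. In some rounds $t$, the active client hands it an arm set $\mathcal X_t$ and a reference vector $\theta_t^{\rm ref}$. In this subsection these inputs are fixed in advance and satisfy
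$$|x^\top(\theta-\theta_t^{\rm ref})|\le2\varepsilon\qquad\text{for all }x\in\mathcal X_t.\tag{1}$$
The layer either predicts all arms of $\mathcal X_t$ to within $\varepsilon$ or explores one of them.

**Parameters.** Given a budget parameter $u\in[1,N]$, set
$$\bar u=\max\{u,d^2L^{14}\},\qquad \bar N=\max\{N,\bar u\},\qquad \varphi=\bar N/\bar u,\qquad c=L^{-11},$$
$$\sigma=dL^7\varphi/\varepsilon,\qquad \beta=L^5\sigma,\qquad M=\sigma^2/\varphi,\qquad n=\lceil M/\bar N\rceil,\qquad D=d+dL/c,$$
$$p=\bar N/\sigma^2,\qquad p'=\varepsilon^2/\varphi,\qquad p''=\varepsilon/(\beta c).$$
Here $M$ will bound the number of explored rounds, and $\sigma$ is the scale of the noise at the server. Substitution gives $p',p''\le1$ and
$$pM=\bar u,\quad p'M=d^2L^{14},\quad cp''M=dL^2,\quad \varepsilon^2M\le\bar N,\quad n\le\varepsilon^{-2},\quad \frac\varepsilon p\le\frac{\sigma}{dL^7}.\tag{2}$$

**Shared model.** Time is divided into epochs $k=1,2,\dots$. During epoch $k$, every client holds an estimate $\hat\theta_{k-1}$, a matrix $W_{k-1}\in\mathbb R^{d\times D}$, and $V_{k-1}=W_{k-1}W_{k-1}^\top$. Initially $\hat\theta_0=0$ and $W_0=[\,I\;\;0\,]$. We drop the index for the current values.

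For $\xi\in\mathbb R^D$, let $x_t(\xi)$ maximize $x^\top V^{-1}W\xi$ over $\mathcal X_t\cup(-\mathcal X_t)$, with ties broken in a fixed order. With expectations over $\xi\sim\mathcal N(0,I_D)$, define the *width*
$$\omega_t=\beta\,\mathbb E\big[x_t(\xi)^\top V^{-1}W\xi\big].$$
When $\omega_t>\varepsilon$, also define
$$a_t=\varepsilon/\omega_t,\qquad K_t=a_t\,\mathbb E\big[\xi\,x_t(\xi)^\top\big],\qquad H_t=WK_t .$$

The matrix $H_t$ replaces the usual increment $x_tx_t^\top$. To see why it can, put $z=V^{-1/2}W\xi\sim\mathcal N(0,I_d)$ and $f(z)=\max_{x\in\mathcal X_t}|x^\top V^{-1/2}z|$. Then
$$V^{-1/2}H_tV^{-1/2}=a_t\,\mathbb E[z\nabla f(z)^\top].$$
The expectation is the Hessian at $0$ of the convex function $v\mapsto\mathbb Ef(v+z)$. Hence $H_t$ is symmetric, and
$$H_t\succeq0,\qquad \operatorname{tr}(V^{-1}H_t)=\varepsilon/\beta,\qquad \operatorname{tr}H_t\le\mathbb E\|W\xi\|\le\sqrt{\operatorname{tr}V}.\tag{3}$$

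**Sessions and blocks.** Each client cuts its own explored rounds into consecutive *sessions* of $n$ rounds. Each session has an independent vector $\xi\sim\mathcal N(0,I_D)$, taken from the shared string.

When a session reaches its $j$-th round, its last $2^{\nu}$ rounds form a *block*, where $2^\nu$ is the largest power of two dividing $j$. The block is *alive* until the session reaches round $j+2^\nu$, and forever if that never happens. By the binary expansion of $j$, the alive blocks always partition the explored rounds. We write $\xi_B$ for the vector of the session containing block $B$.

A block is *short* if $p|B|<1/\bar N$. Put $q_B=0$ for short blocks and $q_B=\min\{1,p|B|\}$ for the others.

---

**Algorithm 1: One layer, in round $t$**

1. If $\omega_t\le\varepsilon$, *pass*: return $\hat\theta$ and skip the remaining steps.
2. **Explore.** Let $\xi$ be the vector of the current session. Choose a sign $\varsigma$ with $x_t=\varsigma x_t(\xi)\in\mathcal X_t$, and play $x_t$. Record $\rho_t=a_t\varsigma\,(y_t-x_t^\top\theta_t^{\rm ref})$.
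3. **Counter upload.** *Select* the block $B$ that ends now with probability $q_B$. If it is selected, upload $R_B$, an unbiased random rounding of $q_B^{-1}\sum_{\tau\in B}\rho_\tau$ to an adjacent integer. Also notify the server of any selected block that has just ceased to be alive.
4. **Correction upload.** With probability $p'$, take a fresh shared vector $\xi_t'\sim\mathcal N(0,I_D)$. Clip $a_t\,x_t(\xi'_t)^\top(\theta_t^{\rm ref}-\hat\theta)$ to $[-3\varepsilon,3\varepsilon]$, round it without bias to $\zeta_t\in\{\pm3\varepsilon\}$, and upload the sign.
5. **Vector upload.** With probability $p''$, draw $v$ from an orthonormal eigenbasis of $V^{-1/2}H_tV^{-1/2}$, with probabilities proportional to the eigenvalues. Using $O(dL)$ bits, upload a unit vector $\hat v$ with $\|\hat v-v\|\le e^{-L}$. The server stores $w=\sqrt c\,V^{1/2}\hat v$.
6. **Download.** Epoch $k$ ends at its $(1/c)$-th vector upload. The server forms $W_k$ by writing the new vectors $w$ into the next unused columns of $W_{k-1}$. With $b_0=0$, it computes
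$$b_k=\sum_{B\text{ alive and selected}}R_B\,\xi_B+\frac1{p'}\sum_{\text{corrections so far}}\zeta_\tau\,\xi'_\tau,\qquad \hat\theta_k=\hat\theta_{k-1}+V_k^{-1}(W_kb_k-W_{k-1}b_{k-1}).$$
It sends $\hat\theta_k$ and the new columns to all clients. After $dL$ epochs, the layer stops communicating.

---

We call the outcomes of step 5 the *design*. The design determines the widths, the explored rounds, the blocks, the epochs, and all matrices $W_k$ and $K_t$. It is independent of the rewards and of all other randomness in the layer.

**Lemma 1 (Exploration).** *W.h.p., fewer than $dL$ epochs are completed and at most $M$ rounds are explored.*

Steps 3 and 4 track a single vector. Since $\mathbb E[\rho_t\xi]=K_t(\theta-\theta^{\rm ref}_t)$, the counters estimate $\sum_tK_t(\theta-\theta_t^{\rm ref})$. The corrections estimate $\sum_tK_t(\theta_t^{\rm ref}-\hat\theta)$.

Let $k(t)$ be the epoch of round $t$, and let $\bar\theta=(\theta,0)\in\mathbb R^D$. With sums over explored rounds, define
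$$S_k=b_k-\sum_{k(t)\le k}K_t\big(\theta-\hat\theta_{k(t)-1}\big)-\bar\theta,\qquad E_k=V_k-V_{k-1}-\sum_{k(t)=k}H_t .$$
The rows of $K_t$ that correspond to columns unused at time $t$ are zero. Therefore $W_kK_t=H_t$ for every $k\ge k(t)-1$. By induction on $k$, step 6 shows that the errors $\Delta_k=\hat\theta_k-\theta$ satisfy
$$V_k\Delta_k=W_kS_k+\sum_{j=1}^kE_j\Delta_{j-1}.\tag{4}$$

An ellipsoidal bound on $\Delta_k$ would lose a factor $\sqrt d$ in regret. We instead compare $\Delta_k$ with a Gaussian vector of covariance $\beta^2V_k^{-1}$. The difficulty is that (4) feeds old errors back, while $S_k$ may change completely between epochs. We handle both effects by decomposing the whole path $(S_k)$ over dyadic intervals.

Let $m$ be the least power of two above $dL$, and let $\mathcal J$ be the dyadic subintervals of $\{0,\dots,m-1\}$. For $s=(s_J)\in(\mathbb R^D)^{\mathcal J}$, let $\Psi_ks$ be the solution of (4) when each $S_j$ is replaced by $\sum_{J\ni j}s_J$. The linear map $\Psi_k$ depends only on the design through epoch $k$.

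**Lemma 2 (Stability).** *W.h.p., $\|\Psi_ks\|_{V_k}\le2\sqrt L\,\|s\|$ for all $s$, for $k=0$ and every completed epoch $k$.*

**Lemma 3 (Tracking error).** *Condition on a design that satisfies Lemma 1. There is a random $s\in(\mathbb R^D)^{\mathcal J}$ with the following properties.*

*(i) Suppose that $a_t|x^\top(\theta_t^{\rm ref}-\hat\theta_{k(t)-1})|\le3\varepsilon$ for all $x\in\mathcal X_t$ and all explored $t$ with $k(t)\le k$. Then $S_j=\sum_{J\ni j}s_J$ for all $j\le k$.*

*(ii) For each fixed seminorm $F$, w.h.p. $F(s)\le O(L^3\sigma)\,\mathbb EF(G)$, where $G$ is a standard Gaussian vector.*

**Lemma 4 (Confidence bound).** *W.h.p., in every round handed to the layer, $\max_{x\in\mathcal X_t}|x^\top(\hat\theta-\theta)|\le\omega_t$.*

The proofs are in Appendices B–E.

### 3.3 Learning with Few Uplink Bits

Async-Bit runs one layer for each accuracy, with independent randomness. Each layer supplies the reference vector for the next.

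---

**Algorithm 2: Async-Bit, in round $t$**

1. Set $\mathcal X=\mathcal A_t$ and $\theta^{\rm ref}=0$.
2. For $\ell=1,\dots,\lceil\log_2T\rceil$, hand $(\mathcal X,\theta^{\rm ref})$ to the layer of accuracy $2^{-\ell}$.
   - If it explores, the round ends.
   - If it passes and returns $\hat\theta$, set $\theta^{\rm ref}=\hat\theta$. Keep in $\mathcal X$ only the arms with $x^\top\hat\theta\ge\max_{x'\in\mathcal X}x'^\top\hat\theta-2^{1-\ell}$.
3. If every layer passes, play any remaining arm.

---

**Theorem 5 (Regret and Communication Cost).** *Let Assumption 1 hold, and let $u\in[1,N]$. With probability at least $1-\delta$, Async-Bit has regret*
$$R_T\le 8L^8\,d\sqrt{NT/u}+4,$$
*uploads $O(L^3u+L^{17}d^2)$ bits, and uses at most $L^2Nd$ downloads of $\tilde O(d)$ numbers each.*

Taking $u=N$ gives regret $\tilde O(d\sqrt T)$ with $\tilde O(N+d^2)$ uplink bits, for all $N$, $d$ and $T$. The communication bounds can be made to hold surely, by aborting when a message or a total exceeds its bound.

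### 3.4 Lower Bounds

The lower bounds allow much more than our algorithm uses. All parties know the time and share randomness. Each round is followed by an arbitrary finite list of slots. In each slot, a designated party, active or not, may send a message of any length or stay silent. Polling, synchronization and signalling by silence are therefore all permitted. Budgets refer to expected counts and must hold for every $\theta$.

**Theorem 6 (Lower bounds).** *Let $T\ge Nd^2$. The following hold for round-robin arrivals and standard Gaussian noise.*

*(a) A protocol with at most $U$ uploads and unlimited downloads has, on some instance,*
$$\mathbb ER_T\ge\frac d{23}\sqrt{\frac{NT}{\min\{N,\;1+(1+2\log 4N)\,U\}}}.$$

*(b) A protocol with at most $Nd/8$ downloads and unlimited uploads has, on some instance, $\mathbb ER_T\ge\sqrt{dNT}/12$.*

Part (a) applies a Fisher information argument in the style of Barnes et al. (2020) to the hypercube instance (Lattimore and Szepesvári, 2020, Chapter 24). Part (b) is a downlink version of the $\Omega(dN)$ bound of Min et al. (2023).

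**Corollary 7 (Optimal trade-off).** *There is an absolute constant $C$ such that the following holds for $T\ge Nd^2$ and $B\ge Cd^2\log^{17}(2dNT)$. The minimax expected regret with $B$ uplink bits is*
$$\tilde\Theta\Big(d\sqrt{T\max\{1,N/B\}}\Big).$$
*The same rate holds for $B$ uploads of unlimited length.*

*Proof.* For the upper bound, use Theorem 5 with the abort rule, $\delta=1/T$ and $u=\min\{N,B/(C'L^3)\}$ for a suitable constant $C'$. For the lower bound, use Theorem 6(a) with $U=B$. ∎

## 4 Conclusion

We showed that clients facing arbitrary oblivious contexts can attain the centralized minimax regret while describing almost none of those contexts to the server. For $N\ge d^2$, a total of $\tilde\Theta(N)$ uplink bits is necessary and sufficient. Above $\tilde\Omega(d^2)$ bits, the whole trade-off is determined up to logarithms.

We do not know whether the term $d^2$ is necessary when $N\ll d^2$. The analysis does not cover heterogeneous clients or arm sets that react to past rewards. Optimality refers to arm sets of unrestricted size. The results are theoretical: the logarithmic factors are large, and the algorithm evaluates Gaussian expectations exactly.

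## Appendix A. Notations and Technical Lemmas

We write $\|x\|_V^2=x^\top Vx$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a random scalar $X$. For $J\in\mathcal J$, put $V_J=V_{\max J}$. Each index lies in at most $L$ dyadic intervals. Each subinterval of $\{0,\dots,m-1\}$ is a disjoint union of at most $L$ dyadic intervals.

**Lemma 8 (Standard inequalities).** *Let $F$ be a seminorm and $G$ a standard Gaussian vector.*

*(a) For every vector $b$, $F(b)\le2\|b\|\,\mathbb EF(G)$.*

*(b) Let $X$ be a centered Gaussian vector with covariance $\preceq\lambda^2I$. Then $\mathbb EF(X)\le\lambda\,\mathbb EF(G)$, and $\|F(X)\|_q\le O(\sqrt q)\,\lambda\,\mathbb EF(G)$ for $q\ge1$.*

*(c) Let $\Phi$ be convex and $\varsigma_i$ independent uniform signs. For independent integrable vectors $X_i$,*
$$\mathbb E\,\Phi\Big(\sum_i(X_i-\mathbb EX_i)\Big)\le\mathbb E\,\Phi\Big(2\sum_i\varsigma_iX_i\Big).$$
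*For fixed vectors $v_i$, the quantity $\mathbb E\,\Phi(\sum_i\varsigma_i\lambda_iv_i)$ is nondecreasing in each $|\lambda_i|$.*

*(d) Let a Euclidean martingale start at $0$, with increments of norm at most $b$ and total conditional second moment at most $v$. Then its norm is $O(\sqrt{vL}+bL)$ with probability at least $1-2e^{-L}$.*

Part (a) follows from Jensen's inequality by conditioning on $b^\top G$. Parts (b) and (c) are Gaussian comparison, moment equivalence, symmetrization and contraction (Ledoux and Talagrand, 1991, Chapters 3, 4 and 6). Part (d) is due to Pinelis (1994).

**Lemma 9 (Sampling with a growing normalization).** *Let $X_1,\dots,X_T$ be adapted $r\times r$ matrices. Let $0\prec P_1\preceq\dots\preceq P_T$ be predictable, with $0\preceq X_t\preceq bP_t$. For $\gamma\in(0,1]$, with probability at least $1-2rT^2e^{-L}$, for all $t$ and both signs,*
$$\pm\sum_{\tau\le t}\big(X_\tau-\mathbb E_{\tau-1}X_\tau\big)\preceq\gamma\sum_{\tau\le t}X_\tau+\frac{4bL}{\gamma}P_t .$$

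*Proof.* Rescale so that $b=1$, fix the sign, and put $\lambda=\gamma/4$. Define
$$Y_t=\sum_{\tau\le t}\big[\pm(X_\tau-\mathbb E_{\tau-1}X_\tau)-\gamma X_\tau\big],\qquad \Phi_t=\operatorname{tr}\exp\big(\lambda P_t^{-1/2}Y_tP_t^{-1/2}\big).$$
Let $Z=P_t^{-1/2}(Y_t-Y_{t-1})P_t^{-1/2}$ and $\bar X=P_t^{-1/2}(\mathbb E_{t-1}X_t)P_t^{-1/2}$. Then $\|Z\|\le2$, $\mathbb E_{t-1}Z=-\gamma\bar X$ and $\mathbb E_{t-1}Z^2\preceq4\bar X$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E_{t-1}e^{\lambda Z}\preceq I$. The Golden–Thompson inequality gives
$$\mathbb E_{t-1}\Phi_t\le\operatorname{tr}\exp\big(\lambda P_t^{-1/2}Y_{t-1}P_t^{-1/2}\big).$$

The eigenvalues of $P^{-1/2}YP^{-1/2}$ are the min-max values of $v^\top Yv/v^\top Pv$. Enlarging $P$ therefore turns each eigenvalue $\mu$ into one that is at most $\max\{\mu,0\}$. Hence $\mathbb E_{t-1}\Phi_t\le\Phi_{t-1}+r$ for $t\ge2$, and $\mathbb E\Phi_t\le rt$. Markov's inequality at level $e^L$ and a union bound finish the proof. ∎

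## Appendix B. Proof of Lemma 1

In a completed epoch, the matrix $V_{k-1}^{-1/2}(V_k-V_{k-1})V_{k-1}^{-1/2}=c\sum\hat v\hat v^\top$ is positive semidefinite with trace $1$. Thus
$$V_k\preceq2V_{k-1},\qquad \det V_k\ge2^k.\tag{5}$$
Since $cp''=\varepsilon/\beta$, equation (3) gives
$$p''\,\mathbb E\big[c\,V^{1/2}vv^\top V^{1/2}\big]=H_t.\tag{6}$$

Let $\Lambda_t^2=d+\sum\|w\|^2$, where the sum is over the vectors uploaded by time $t$. A new vector increases $\Lambda$ by at most $\|w\|^2/(2\Lambda_{t-1})$. Moreover,
$$\|w\|^2\le2c\|V^{1/2}v\|^2+2e^{-2L}\operatorname{tr}V .$$
By (3) and (6),
$$\mathbb E_{t-1}[\Lambda_t-\Lambda_{t-1}]\le1+e^{-2L}\Lambda_{t-1}.$$
Hence $\mathbb E\Lambda_T=O(\sqrt d+T)$, and w.h.p. $\Lambda_T\le e^{L/4}$. On this event $\det V_k\le e^{dL/2}$, so (5) forces $k<dL$.

Draw the coins of step 5 in advance, one for each successive explored round. By (2) and the Chernoff bound, w.h.p. the first $\lfloor M\rfloor$ coins contain at least $dL/c$ successes. Exploring more than $M$ rounds would then complete $dL$ epochs, which we have excluded. ∎

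## Appendix C. Proof of Lemma 2

Write $\hat H_j=V_j-V_{j-1}$ and $Q_j=V_j^{-1}\hat H_{j+1}V_j^{-1}$. By (5), $Q_j\preceq2(V_j^{-1}-V_{j+1}^{-1})$. Therefore $\sum_{j\ge i}Q_j\preceq2V_i^{-1}$.

**A bound for partial sums.** Take vectors $z_0,\dots,z_k\in\mathbb R^d$. Put
$$z_J=\sum_{j\in J}z_j,\qquad z_{\le j}=\sum_{i\le j}z_i,\qquad \Gamma_k(z)=\sum_{J:\,\max J\le k}\|z_J\|^2_{V_J^{-1}}.$$
Split $\{0,\dots,j\}$ into at most $L$ dyadic intervals and apply Cauchy–Schwarz. An interval $J$ occurs only when $j\ge\max J$. This yields
$$\|z_{\le k}\|^2_{V_k^{-1}}\le L\,\Gamma_k(z),\qquad \sum_{j\le k}\|z_{\le j}\|^2_{Q_j}\le2L\,\Gamma_k(z).\tag{7}$$

**The input term.** Let $\|s\|=1$. In this proof, $S_j=\sum_{J\ni j}s_J$ and $\Delta_j=\Psi_js$. We have
$$\|W_kS_k\|^2_{V_k^{-1}}\le\|S_k\|^2\le L.$$

For a fixed $y\in\mathbb R^D$, apply (7) to $z_j=(W_j-W_{j-1})y$, with $W_{-1}=0$. Here $\|z_J\|^2_{V_J^{-1}}$ is at most the squared norm of $y$ on the columns added during $J$. Thus $\Gamma_k(z)\le L\|y\|^2$, and $\sum_j\|W_jy\|^2_{Q_j}\le2L^2\|y\|^2$. Consequently,
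$$\sum_j\|W_jS_j\|^2_{Q_j}\le L\sum_J\sum_j\|W_js_J\|^2_{Q_j}\le2L^3 .$$

**The feedback term.** From now on, let $z_0=0$ and $z_j=E_j\Delta_{j-1}$. We prove by induction that
$$\Gamma_k(z)\le1\quad\text{for every unit vector }s.\tag{8}$$
This is trivial for $k=0$. By (4), (7) and the bounds on the input term, (8) implies
$$\|\Delta_k\|_{V_k}\le2\sqrt L,\qquad \sum_{j\le k+1}\|\Delta_{j-1}\|^2_{\hat H_j}=\sum_{j\le k}\|V_j\Delta_j\|^2_{Q_j}\le4L^3+4L\le5L^3,\tag{9}$$
the second whenever epoch $k+1$ is completed. The first inequality is the claim of the lemma.

For the induction step, we lift the sampled vectors to $(\mathbb R^d)^{\mathcal J}\times(\mathbb R^D)^{\mathcal J}$. If round $t$ of epoch $j$ uploads $w$, put
$$\tilde w=\Big(\big(w\,\mathbf 1\{j\in J\}\big)_J,\ \Psi_{j-1}^\top w\Big),\qquad X_t=\tilde w\tilde w^\top .$$
Put $X_t=0$ in all other rounds, and also whenever $\|V_{j-1}^{1/2}\Psi_{j-1}\|>2\sqrt L$. The latter condition is predictable. During epoch $j$, let
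$$P_t=\operatorname{diag}\Big(\big(V_{\min\{j-1,\max J\}}\big)_J,\ I\Big).$$
These matrices are predictable and nondecreasing.

The linear map $\hat v\mapsto P_t^{-1/2}\tilde w$ has squared norm at most $cL+4cL$. So Lemma 9 applies with $b=5cL$ and $\gamma=L^{-4}$, and $4bL/\gamma\le\gamma/2$. Without rounding, (6) says that $\mathbb E_{t-1}X_t$ is the lift of $H_t$. Rounding changes this mean by at most $2e^{-L}bP_t$ in the semidefinite order. Over all rounds, the change is at most $(\gamma/2)P_t$.

Work on the event of Lemma 9. Assume (8) up to $k$, and suppose that epoch $k+1$ is completed. Take any $(\alpha_J)$ supported on intervals with $\max J\le k+1$, normalized so that $\sum_J\|\alpha_J\|^2_{V_J}=1$. Put $\alpha^j=\sum_{J\ni j}\alpha_J$. Testing the conclusion of Lemma 9 against $((\alpha_J),\pm s)$ gives
$$\Big|\sum_{j=1}^{k+1}(\alpha^j\pm\Delta_{j-1})^\top E_j(\alpha^j\pm\Delta_{j-1})\Big|\le\gamma\Big(\sum_{j=1}^{k+1}\|\alpha^j\pm\Delta_{j-1}\|^2_{\hat H_j}+2\Big).$$
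Also $\sum_j\|\alpha^j\|^2_{\hat H_j}\le L\sum_J\|\alpha_J\|^2_{V_J}=L$. Subtracting the two quadratic forms and using (9), we obtain
$$4\sum_J\alpha_J^\top z_J\le2\gamma\,(L+5L^3+2)\le4 .$$
Maximizing over $(\alpha_J)$ proves (8) for $k+1$. ∎

## Appendix D. Proof of Lemma 3

The design is fixed. There are at most $N+M/n\le2\bar N$ sessions, and each has at most $L$ alive blocks at any time. Each round lies in at most $L$ blocks, so $\sum_B|B|\le LM$.

Let $h_B=1/q_B$ if $B$ is selected, and $h_B=R_B=0$ otherwise. Put
$$\mu_B=\sum_{t\in B}K_t(\theta-\theta_t^{\rm ref}).$$
Given the selections, $\mathbb E[R_B\xi_B]=h_B\mu_B$. By (1), $\|\mu_B\|\le2\varepsilon|B|$.

Let $\chi_t$ indicate a correction upload. For the analysis, generate $(\xi_t',\zeta_t)$ in every explored round, and let $g_t$ be the mean of $\zeta_t\xi_t'$ given the past. Then $\|g_t\|\le3\varepsilon$.

For an interval of indices, fix a partition into at most $L$ dyadic intervals. Its *embedding* maps $y\in\mathbb R^D$ to the vector that equals $y$ on these intervals and $0$ elsewhere. An embedding has norm at most $\sqrt L$. We use three kinds:

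- $\iota_0$ for the whole index set;
- $\iota_B$ for the completed epochs at whose end $B$ is alive;
- $\iota_t$ for the completed epochs from $k(t)$ onward.

Define
$$s=-\iota_0\bar\theta+\sum_B\iota_B(R_B\xi_B-\mu_B)+\sum_t\iota_t\Big(\frac{\chi_t}{p'}\zeta_t\xi_t'-g_t\Big).$$
Under the hypothesis of (i), clipping has no effect, so $g_t=K_t(\theta_t^{\rm ref}-\hat\theta_{k(t)-1})$. The alive blocks partition the explored rounds, and (i) follows.

For (ii), write $s=-\iota_0\bar\theta+s^1+\dots+s^5$, where
$$s^1=-\sum_{B\text{ short}}\iota_B\mu_B,\qquad s^2=\sum_{B\text{ not short}}(h_B-1)\iota_B\mu_B,\qquad s^3=\sum_t\Big(\frac{\chi_t}{p'}-1\Big)\iota_tg_t,$$
$$s^4=\sum_{B\text{ selected}}\iota_B(R_B\xi_B-h_B\mu_B),\qquad s^5=\sum_t\frac{\chi_t}{p'}\,\iota_t(\zeta_t\xi'_t-g_t).$$
We bound the first three in Euclidean norm and compare the last two with Gaussian vectors.

**The term $s^1$.** The blocks contributing to one coordinate $J$ are alive at the same time. Within a session, their lengths are distinct powers of two, so the short ones have total length below $2/(p\bar N)$. Hence $\|s_J^1\|\le8\varepsilon/p$. Since $|\mathcal J|\le4dL$, equation (2) gives $\|s^1\|\le\sigma$.

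**The term $s^2$.** The summands are independent and centered, and they vanish when $q_B=1$. Each of the others has norm at most $2\sqrt L\,\varepsilon/p\le\sigma$ and second moment at most $4L\varepsilon^2|B|/p$. By (2), the second moments sum to at most $4L^2\varepsilon^2M/p\le4L^2\sigma^2$. Lemma 8(d) gives $\|s^2\|=O(L^{3/2}\sigma)$ w.h.p.

**The term $s^3$.** This is a martingale with increments of norm at most $3\sqrt L\,\varepsilon/p'\le\sigma$. Its total conditional second moment is at most $9L\varepsilon^2M/p'=9L\sigma^2$. Hence $\|s^3\|=O(L\sigma)$ w.h.p.

**The term $s^4$.** Put $\kappa_B=h_B\sqrt{|B|}$. W.h.p. the selections have two properties.

First, at the end of each epoch,
$$\sum_{B\text{ alive}}\kappa_B^2=O(L\sigma^2).\tag{10}$$
Indeed, the blocks with $q_B=1$ contribute at most $M\le\sigma^2$. At most $2\bar NL$ other non-short blocks are alive. Each has $\mathbb E\kappa_B^2=1/p=\sigma^2/\bar N$ and $\kappa_B^2\le1/(pq_B)\le\sigma^2$. The Chernoff bound gives (10).

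Second, each session has $O(L)$ selected blocks. This is clear if $n=1$. Otherwise $pn\le2pM/\bar N\le2$, so the expected number is at most $2L$, and the Chernoff bound applies again.

Condition on such selections. Split the selected blocks into $O(L)$ groups, each containing at most one block per session. Within a group, the pairs $(\xi_B,R_B)$ are independent. This is because $R_B$ depends only on the design, the fixed references, and the randomness of its own session.

Fix a group and let $\Lambda=\max_B|R_B|/\kappa_B$. Given $\xi_B$, the mean of $\sum_{t\in B}\rho_t$ has absolute value at most $2\varepsilon|B|\le2\sqrt{|B|}$, since $|B|\le\varepsilon^{-2}$. Its noise is $\sqrt{|B|}$-sub-Gaussian. Rounding changes $R_B$ by at most $1\le\kappa_B$. Therefore $\|\Lambda\|_{2L}=O(\sqrt L)$.

Apply Lemma 8(c) with $\Phi=F^L$: first symmetrize, then use contraction conditionally on everything except the signs. By Cauchy–Schwarz,
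$$\Big\|F\Big(\sum_B\iota_B(R_B\xi_B-h_B\mu_B)\Big)\Big\|_L\le2\,\|\Lambda\|_{2L}\,\Big\|F\Big(\sum_B\kappa_B\,\iota_B\xi_B\Big)\Big\|_{2L}.$$
The last vector is Gaussian with covariance $\sum_B\kappa_B^2\iota_B\iota_B^\top$. The matrix $\iota_B\iota_B^\top$ is at most $L$ times the projection onto the coordinates used by $\iota_B$. By (10), the covariance is therefore $\preceq O(L^2\sigma^2)I$.

Lemma 8(b) bounds the right side by $O(L^2\sigma)\,\mathbb EF(G)$. Summing over the groups and applying Markov's inequality to the $L$-th moment gives $F(s^4)=O(L^3\sigma)\,\mathbb EF(G)$ w.h.p.

**The term $s^5$.** Condition on all the $\chi_t$. W.h.p. at most $2p'M$ of them equal $1$. Given the past, Lemma 8(c) shows that, for every convex $\Phi$,
$$\mathbb E\,\Phi(\zeta_t\xi_t'-g_t)\le\mathbb E\,\Phi(6\varepsilon\xi_t').$$
Use this to replace the summands one at a time, starting from the last. It follows that $\|F(s^5)\|_L\le\|F(X)\|_L$, where $X=(6\varepsilon/p')\sum_t\chi_t\iota_t\xi'_t$. This vector is Gaussian with covariance $\preceq72L\sigma^2I$. Hence $F(s^5)=O(L\sigma)\,\mathbb EF(G)$ w.h.p.

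Applying Lemma 8(a) to $-\iota_0\bar\theta+s^1+s^2+s^3$ and adding the bounds proves (ii). ∎

## Appendix E. Proof of Lemma 4 and Theorem 5

**Proof of Lemma 4.** Condition on a design satisfying Lemmas 1 and 2. For a round $t$ of epoch $k+1$, define the seminorm
$$F_t(s)=\max_{x\in\mathcal X_t}|x^\top\Psi_ks|.$$
It is fixed under this conditioning. Lemma 2 gives $\Psi_k\Psi_k^\top\preceq4LV_k^{-1}$. Since $V_k^{-1}W_k\xi\sim\mathcal N(0,V_k^{-1})$, Lemma 8(b) yields $\mathbb EF_t(G)\le2\sqrt L\,\omega_t/\beta$. By Lemma 3(ii) and a union bound, w.h.p.
$$F_t(s)\le O(L^{7/2}\sigma/\beta)\,\omega_t\le\omega_t\qquad\text{for all }t.$$

Now use induction on the epoch. Suppose the claim holds through epoch $k$. By (1), every explored round so far satisfies
$$a_t|x^\top(\theta_t^{\rm ref}-\hat\theta)|\le a_t(2\varepsilon+\omega_t)\le3\varepsilon\qquad\text{for all }x\in\mathcal X_t .$$
Lemma 3(i) then gives $\hat\theta_k-\theta=\Psi_ks$, which proves the claim in epoch $k+1$. ∎

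**Regret.** The layers below $\ell$ never use the randomness of layer $\ell$, nor the rewards of rounds that reach it. Conditioning on their complete runs therefore fixes the inputs of layer $\ell$ and leaves its randomness and noise unchanged.

Condition (1) holds for the first layer because $\|\theta\|\le1$. For each later layer, it follows from Lemma 4 for the preceding one. By induction and the choice of $c_0$, the conclusions of Lemmas 1 and 4 hold for all layers with probability at least $1-\delta/2$.

On this event, a layer that passes predicts every arm to within $2^{-\ell}$. It keeps an optimal arm, and every arm it keeps has gap at most $4\cdot2^{-\ell}$. A round explored by layer $\ell$ thus costs at most $8\cdot2^{-\ell}$, and this also holds for $\ell=1$. The total cost of a layer is at most
$$8\varepsilon\min\{M,T\}\le8\varepsilon\sqrt{MT}=8dL^7\sqrt{\varphi T}.$$
There are at most $L$ layers, and $\varphi\le N/u$. Each round that passes all layers costs at most $4/T$. This proves the regret bound.

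**Communication cost.** Consider one layer. By (2) and the Chernoff bound, the following hold w.h.p.

- At most $2pLM=2L\bar u$ blocks are selected. Each causes at most two uploads. Each has $|R_B|\le e^L$, so these uploads take $O(L)$ bits including their labels.
- There are at most $2d^2L^{14}$ corrections, of $O(L)$ bits each including labels.
- There are at most $dL/c=dL^{12}$ vector uploads, of $O(dL)$ bits each.
- There are fewer than $NdL$ downloads, each containing $1+1/c$ vectors in $\mathbb R^d$.

Summing over the layers completes the proof of Theorem 5. ∎

## Appendix F. Proof of Theorem 6

**Part (a).** Give each client $n=\lfloor T/N\rfloor$ rounds with arm set $\{\pm d^{-1/2}\}^d$. Any remaining rounds offer only the zero arm. Put
$$I_0=\min\{N,\,1+(1+2\log4N)U\},\qquad \varepsilon=\frac18\sqrt{\frac d{nI_0}} .$$
Since $n\ge d^2$, every $\theta\in[-\varepsilon,\varepsilon]^d$ has norm at most $1$. Fix such a $\theta$ and a coordinate $a$.

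Let $\Pi$ consist of the shared randomness, the server's randomness, and the content of every upload slot, including silence. All downloads are functions of $\Pi$. Let $\Omega_i$ consist of the noise and the private randomness of client $i$. The content of each upload slot is a function of the preceding transcript and a single $\Omega_i$. By induction over the slots, the $\Omega_i$ are independent given $\Pi$.

Define
$$g_i=\sqrt{d/n}\sum_{\tau:\,i_\tau=i}x_{\tau,a}\,\eta_\tau,\qquad \bar g_i=\mathbb E[g_i\mid\Pi].$$
Each $g_i$ is a normalized sum of Gaussian variables with predictable signs. So the $g_i$ are uncorrelated standard Gaussian variables. Each $g_i$ is also a function of $(\Pi,\Omega_i)$, so the $\bar g_i$ are uncorrelated too. We claim that
$$\sum_i\mathbb E\bar g_i^2\le I_0.\tag{11}$$
The bound $N$ follows from Jensen's inequality.

For the other bound, let $A_i$ be the event that client $i$ never uploads, and put $\lambda=2\log4N$. Since $A_i$ is determined by $\Pi$,
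$$\mathbb E[\bar g_i^2\mathbf 1_{A_i^c}]\le\lambda\,\mathbb P(A_i^c)+\mathbb E(g_i^2-\lambda)_+\le\lambda\,\mathbb P(A_i^c)+1/N.$$

To bound the information carried by silence, consider a second run in which the uploads of client $i$ are suppressed. Its transcript $\Pi^\circ$ is independent of $\Omega_i$. Hence the corresponding variable $g_i^\circ$ is standard Gaussian given $\Pi^\circ$. The two runs agree until client $i$ first tries to upload, so they coincide on $A_i$.

Let $\pi=\mathbb P(A_i\mid\Pi^\circ)$. By Cauchy–Schwarz for the covariance, $|\mathbb E[g_i^\circ\mathbf 1_{A_i}\mid\Pi^\circ]|\le\sqrt{\pi(1-\pi)}$. Writing $\bar g_i=h(\Pi)$, we get
$$\mathbb E[\bar g_i^2\mathbf 1_{A_i}]=\mathbb E[h(\Pi^\circ)\,g_i^\circ\mathbf 1_{A_i}]\le\sqrt{\mathbb E[h(\Pi^\circ)^2\pi]\;\mathbb E[1-\pi]}=\sqrt{\mathbb E[\bar g_i^2\mathbf 1_{A_i}]\;\mathbb P(A_i^c)} .$$
Thus $\mathbb E[\bar g_i^2\mathbf 1_{A_i}]\le\mathbb P(A_i^c)$. Since $\sum_i\mathbb P(A_i^c)\le U$, the claim (11) follows.

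Fix a round $t\le nN$ and let $Y=\mathbf 1\{x_{t,a}>0\}$. Differentiating the Gaussian likelihood gives
$$\frac{\partial\,\mathbb E_\theta Y}{\partial\theta_a}=\sqrt{\frac nd}\;\mathbb E\Big[Y\sum_ig_i\Big]=\sqrt{\frac nd}\;\mathbb E\Big[Yg_{i_t}+Y\sum_{i\ne i_t}\bar g_i\Big].$$
The second equality holds because $Y$ is a function of $(\Pi,\Omega_{i_t})$. By (11), the derivative has absolute value at most $2\sqrt{nI_0/d}$. Moving $\theta_a$ from $-\varepsilon$ to $\varepsilon$ therefore changes $\mathbb E_\theta Y$ by at most $1/2$.

Now draw $\theta$ uniformly from $\{\pm\varepsilon\}^d$. Each coordinate of each chosen arm has the wrong sign with probability at least $1/4$, and each wrong sign costs $2\varepsilon/\sqrt d$. Using $n\ge T/(2N)$, the average regret is at least
$$\frac{nN\varepsilon\sqrt d}2=\frac{Nd}{16}\sqrt{\frac n{I_0}}\ge\frac d{23}\sqrt{\frac{NT}{I_0}} .$$

**Part (b).** Use $d$ phases. In phase $a$, each client has $n=\lfloor T/(Nd)\rfloor$ rounds, and the two arms are plus and minus the $a$-th unit vector. Draw $\theta$ uniformly from $\{\pm\varepsilon\}^d$ with $\varepsilon=1/(2\sqrt n)$. Then $\|\theta\|\le1$.

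Fix a client and a phase $a$. The client's state at the start of the phase is independent of $\theta_a$. Simulate the client through the phase as if it received no download. It then sees $n$ samples from $\mathcal N(\theta_a,1)$, up to known signs. The two possible laws of these samples have total variation distance at most $1/2$. So the simulated client errs with probability at least $1/4$ in each round.

The real client agrees with the simulation unless it receives a download during the phase. Averaged over the $Nd$ pairs of a client and a phase, this happens with probability at most $1/8$. The average regret is therefore at least
$$\frac18\cdot Ndn\cdot2\varepsilon=\frac{Nd\sqrt n}8\ge\frac{\sqrt{dNT}}{12}.\qquad∎$$
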